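\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\vx}{\vec{x}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vz}{\vec{z}}
\newcommand{\vxhat}{\hat{\vx}}
\newcommand{\gftwo}{\mathbb{F}_2}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\Fst}{F_{\mathrm{st}}}

\begin{document}
\title{Limits of Separate Decoding: Optimality of Noise Recycling for Random Linear and Interleaved List-Capacity-Achieving Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
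\maketitle

\begin{abstract}
Noise Recycling lets the decoders of orthogonal channels with correlated noise help one another by passing on noise estimates. We ask whether any other exchange between the decoders could do better. We consider binary signaling in jointly Gaussian noise that is independent over time. Each decoder sees all channel outputs and has unlimited computing power. It privately holds either a random linear code or the random interleaver of a public code, together with a random scrambler. The public code may be any code that achieves list-decoding capacity with soft information.

At block length $n$, we prove that every interactive exchange of $o(n^2)$ bits in the first case, or $o(n\log n)$ bits in the second, fails at all rates outside the closure of the successive decoding region. Both orders are tight, since they suffice to exchange the codes and decode jointly.

We then determine the best error exponent of all such exchanges. It is the smaller of the joint maximum likelihood exponent and a single-letter exponent for the event that all undecoded channels are in outage together. Dynamic Noise Recycling, extended to use all outputs and lists of constant size, approaches it with a constant number of calls to soft-input list decoders. For two identical correlated channels with random linear codes, at equal rates near the edge of the region, a lead channel fixed in advance gives a strictly smaller exponent.
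\end{abstract}

\section{Introduction}
Receivers for orthogonal channels usually run one decoder per channel, even when the noise is correlated across channels. Cohen, Solomon, Duffy and M\'edard \cite{cohen} showed that these decoders can still profit from the correlation. A correct decoding reveals the noise on its channel, and that noise predicts part of the noise on the others. They named the method Noise Recycling and proved that it enlarges the rate region. They also found by simulation that the Block Error Rate (BLER) falls further if the lead channel is chosen for each realization, or if noise is recycled back to it.

Their upper bound is a bound on joint decoding, so it does not say how much of the remaining gap separate decoders could close. Decoders could iterate, trade soft values or lists, be run on perturbed inputs, or pass messages of some kind not yet proposed. Here we determine the rate region and the error exponent of all these possibilities at once, for two broad classes of binary codes.

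We let the decoders send each other arbitrary messages and count only the bits. Each decoder holds a key that specifies its code: a random linear code, or a random interleaver applied to a public code that achieves soft list-decoding capacity. A receiver that is meant to work with whatever codes are plugged into it must work for random keys. Our main result is a dichotomy. With enough bits to exchange the keys, the decoders can decode jointly. With a vanishing fraction of that number, they cannot improve on Dynamic Noise Recycling in either rate or error exponent, provided the latter may use all channel outputs and short lists.

The reason to expect a barrier is simple. If the rate of a code exceeds the information available to its decoder by $\Delta$, then about $2^{n\Delta}$ codewords look equally plausible. If this is so for every remaining decoder, none has a reliable estimate to offer. That is not a proof, because an undecided decoder can still say something true: a single parity check reveals one bit about the transmitted word. Given the outputs, the words on different channels have mutual information of order $n$, so these small gains might compound over many rounds. The main work of the paper is to show that they do not.

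The closest earlier result is that of Peleg, Sanderovich and Shamai \cite{peleg}. They showed that a capacity-achieving code used above capacity gives vanishing extrinsic information, which stalls the usual turbo receiver. Their result concerns one kind of message, namely symbol-by-symbol posteriors. Ours needs stronger assumptions on the codes, but covers all messages and also gives the error exponent. In \cite{baccelli,bandemer} the codes are fixed and the receiver is optimized, with no limit on joint decoding. Modeling an unknown codebook by a random key comes from oblivious relaying \cite{sanderovich}. Quadratic communication bounds are known for deciding how two subspaces intersect \cite{sun,sherstov}, which is a noiseless two-party relative of our problem for linear codes.

Our proof stops the exchange when a posterior first grows too large, an idea taken from Raz's lower bounds for learning \cite{raz}. It counts linearly independent codewords as Zyablov and Pinsker did \cite{zyablov}, and it extends the interleaving argument of Shulman and Feder \cite{shulman} from pairs of codewords to tuples of logarithmic length.

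Section~\ref{sec:model} gives the model. In Section~\ref{sec:rate} we identify the decoding order and prove that no separate receiver exceeds the rates of Noise Recycling. In Section~\ref{sec:bler} we determine the optimal BLER exponent and compare dynamic with static orders. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
Logarithms are to base two, $h$ is the binary entropy function, $(u)_+=\max\{u,0\}$ and $[m]=\{1,\ldots,m\}$. A subscript $S\subseteq[m]$ selects the channels in $S$. The number $m$ of channels is fixed as $n$ grows.

Channel $j$ carries a word $\vx_j\in\gftwo^n$, which we identify with its Binary Phase Shift Keying image in $\{\pm\sqrt{P_j}\}^n$, where $P_j>0$. Its output is
\[
\vy_j=\vx_j+\vz_j .
\]
At each time the $m$ noise samples are jointly Gaussian with mean zero and a fixed nonsingular covariance matrix, and they are independent over time. The words are chosen independently, with $\vx_j$ uniform on a code of $M_j=2^{k_j}$ words. We assume $k_j/n\to R_j\in(0,1)$ and write $r_j=n-k_j$.

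\subsection{Codes}
Soft information about a word is a product distribution $q$ on $\gftwo^n$. A sequence of codes with $2^{n-r}$ words \emph{achieves soft list-decoding capacity} if for every $\epsilon>0$ there is a constant $L_\epsilon$ such that, for all large $n$ and every product distribution $q$,
\begin{equation}\label{eq:list}
\#\{\text{codewords }\vx:\ q(\vx)\ge 2^{-(r-\epsilon n)}\}\le L_\epsilon .
\end{equation}
When all bits are equally reliable, this is list decoding up to capacity in Hamming distance. The codes need not be linear.

The code of channel $j$ is specified by a random key $K_j$, and the keys are independent. We consider two settings.
\begin{itemize}
\item \emph{Setting L.} The key is a uniformly random linear $[n,k_j]$ code and a uniformly random scrambling word, which is added modulo two to every codeword.
\item \emph{Setting I.} Each channel has a fixed public code from a sequence that achieves soft list-decoding capacity. The key is a uniformly random permutation of its coordinates and a uniformly random scrambling word.
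\end{itemize}
In both settings $\vx_j$ is uniform on $\gftwo^n$ when averaged over the key. We write $\sP$ for the law of the inputs and outputs $(X,Y)=(X_1,\ldots,X_m,Y_1,\ldots,Y_m)$ at one time. Information quantities refer to $\sP$ unless marked otherwise.

The next lemma adapts \cite{zyablov,mosheiff} to soft information. It shows that typical linear codes, and typical Low Density Parity Check (LDPC) codes of superlogarithmic degree, can serve as the public codes.

\begin{lemma}\label{lem:codes}
Fix $\epsilon,E>0$ and let $r/n\to1-R$ with $R\in(0,1)$. There is a constant $L_\epsilon$ such that, for large $n$, \eqref{eq:list} holds for every $q$
\begin{enumerate}
\item for a uniformly random linear $[n,n-r]$ code, except with probability at most $2^{-nE}$;
\item for the null space of an $r\times n$ matrix of independent Bernoulli$(p)$ entries, and so for its subcodes, except with probability $o(1)$, provided $p\le1/2$ and $pn/\log n\to\infty$.
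\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Receivers}
All decoders know the channel law, all outputs $\vy=(\vy_1,\ldots,\vy_m)$, and some shared independent randomness. Only decoder $j$ knows $K_j$. The decoders post bits on a common board. Who speaks next is determined by the common information and the board, and the posted bit may also depend on the speaker's key. At the end, decoder $j$ outputs a word $\vxhat_j$. Neither computation nor the number of rounds is limited.

The \emph{cost} $B$ of a receiver is the largest number of bits posted in any run. We call the receiver \emph{separate} if
\[
B=o(n^2)\ \text{ in Setting L},\qquad B=o(n\log n)\ \text{ in Setting I}.
\]
The model includes a central unit that calls the decoders as black boxes. Its queries are free, and an answer consisting of a codeword, or of $n$ soft values of bounded precision, costs $O(n)$ bits.

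The BLER $P_e$ is the probability that $\vxhat_j\ne\vx_j$ for some $j$, averaged over the keys. We write $\PML$ for the BLER of the joint Maximum Likelihood (ML) decoder that knows all keys. Every receiver has $P_e\ge\PML$.

\section{Rate Region of Separate Decoding}\label{sec:rate}
As the outputs are common, posting a noise estimate $\vy_j-\vxhat_j$ is the same as posting $\vxhat_j$. In \cite{cohen} each channel uses the noise of one parent. We let it use the noise of every decoded channel and the raw output of every undecoded one. Once the channels in $S$ are decoded, channel $j$ then supports rates below
\[
I(X_j;Y\mid X_S)=1-H(X_j\mid X_S,Y).
\]
In this form Noise Recycling is successive decoding of the multiple access channel from $X$ to $Y$.

\subsection{Optimal Decoding Order}
Let $\cR$ be the set of rate vectors for which some ordering $j_1,\ldots,j_m$ of the channels satisfies
\[
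R_{j_i}<I(X_{j_i};Y\mid X_{j_1},\ldots,X_{j_{i-1}})\quad\text{for all }i.
\]
This is a union of $m!$ boxes, and no convex hull is taken. Algorithm~\ref{alg:order} finds a suitable order when there is one.

\begin{algorithm}
\caption{Greedy Recycling Order}\label{alg:order}
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\While{some $j\notin S$ has $R_j<I(X_j;Y\mid X_S)$}
\State Append any such $j$ to the order and add it to $S$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:order}
The final set in Algorithm~\ref{alg:order} does not depend on the choices made. It equals $[m]$ if and only if $R\in\cR$.
\end{lemma}
\begin{proof}
Let $T$ be a set to which no channel can be added. Since $I(X_j;Y\mid X_S)$ is nondecreasing in $S$, the first channel outside $T$ chosen in any run could also be added to $T$. Hence no run leaves $T$. The final sets of any two runs therefore contain each other. The orderings that define $\cR$ are exactly the runs that reach $[m]$.
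\end{proof}

\subsection{Achievable Region}
For random linear codes, the achievability of $\cR$ by successive decoding is classical. To cover every code of Setting I, we let each decoder return a list. Each entry is recycled in turn, and at the end the receiver keeps the tuple of codewords whose noise is most likely.

\begin{theorem}\label{thm:ach}
In either setting, let $R\in\cR$. Noise Recycling in the order of Algorithm~\ref{alg:order}, with lists of a suitable constant size, has cost $O(n)$ and satisfies $P_e\le\PML+2^{-cn}$ for some $c>0$ and all large $n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Upper Bound on Rate Region}
Our first main result says that where Algorithm~\ref{alg:order} stops with a strict deficit, every separate receiver stops too.

\begin{theorem}\label{thm:conv}
Suppose that for some $S\subsetneq[m]$,
\[
\Delta=\min_{j\notin S}\big[R_j-I(X_j;Y\mid X_S)\big]>0 .
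\]
There are $\gamma,c>0$ such that the following holds for all large $n$. For every receiver of cost
\begin{equation}\label{eq:budget}
B\le\frac{\Delta^2n^2}{128m^2}\ \text{ in Setting L},\qquad
B\le\frac{\Delta\,n\log n}{24m}\ \text{ in Setting I},
\end{equation}
with probability at least $1-2^{-cn}$ every decoder outside $S$ outputs a word that is wrong in more than $\gamma n$ positions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Such a set $S$ exists whenever $R$ is outside the closure of $\cR$. Otherwise Algorithm~\ref{alg:order}, run with weak inequalities, would reach $[m]$.

Both bounds in \eqref{eq:budget} have the best possible order. Posting all keys costs at most $mn^2$ bits in Setting L and $mn\log n$ bits in Setting I, for large $n$, and it gives $P_e=\PML$. In Setting L, the random coding bound \cite{gallager} makes $\PML$ exponentially small throughout the joint decoding region
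\begin{equation}\label{eq:mac}
\sum_{j\in A}R_j<I(X_A;Y\mid X_{[m]\setminus A})\quad\text{for all nonempty }A\subseteq[m].
\end{equation}
An interleaved random linear code is again a random linear code, so the same holds in Setting I for most linear public codes. For these codes, at rates that satisfy \eqref{eq:mac} but lie outside the closure of $\cR$, the least cost of reliable decoding is thus $\Theta(n^2)$ in Setting L and $\Theta(n\log n)$ in Setting I.

The gap between the two regions can be large. Take two identical channels, let their correlation tend to one, and then let their power tend to zero. In the limit the outputs reveal $X_1-X_2$ and nothing else. At equal rates, joint decoding reaches $3/4$ bit per channel, while no separate receiver exceeds $1/2$.

\section{Optimal BLER of Separate Decoding}\label{sec:bler}
Inside $\cR$, recycling can still be halted by an atypical block. For $S\subsetneq[m]$ define
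\begin{equation}\label{eq:F}
F_S=\min\big\{D(\sQ\|\sP):\ H_\sQ(X_j\mid X_S,Y)\ge1-R_j\text{ for all }j\notin S\big\},
\qquad F=\min_{S\subsetneq[m]}F_S ,
\end{equation}
where $\sQ$ ranges over laws of $(X,Y)$. Each $F_S$ is the value of a convex program. It measures how unlikely it is that all channels outside $S$ are in outage together, even with the noise of $S$ known. Appendix~\ref{app:ach} shows that the minimum is finite and attained. Hence, by the proof of Lemma~\ref{lem:order}, $F>0$ exactly when $R\in\cR$.

\subsection{Dynamic Noise Recycling}
A \emph{demapper} for channel $j$ given $S$ is a measurable conditional distribution $q(x_j\mid x_S,y)$ that is bounded away from zero. Applied at each time, it turns the outputs and the recycled noise into soft information for decoder $j$.

Algorithm~\ref{alg:dyn} uses a list size $L$ and, for each $S\subsetneq[m]$, a finite set $\cM_S$ of pairs $(j,q)$ with $j\notin S$. As in the dynamic scheme of \cite{cohen}, the channels compete to lead and likelihood decides among them. Here they compete at every stage, and the decision is deferred to the end. Each call is to an ordinary soft-input ML list decoder, such as SGRAND \cite{solomon} continued until it has found $L$ codewords.

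\begin{algorithm}
\caption{Dynamic Noise Recycling With Lists}\label{alg:dyn}
\begin{algorithmic}[1]
\Procedure{Extend}{$S,\vxhat_S$}
\If{$S=[m]$}
\State Store $\vxhat_S$
\Else
\For{each $(j,q)\in\cM_S$}
\State Decoder $j$ posts its $L$ most probable codewords under $q(\cdot\mid\vxhat_S,\vy)$
\State For each posted word $\vxhat_j$, call \textsc{Extend}$(S\cup\{j\},\vxhat_{S\cup\{j\}})$
\EndFor
\EndIf
\EndProcedure
\State Call \textsc{Extend} with $S=\emptyset$
\State \Return the stored tuple $\vxhat$ whose noise $\vy-\vxhat$ is most likely
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exp}
In either setting, the following hold.
\begin{enumerate}
\item For every $0<E<F$ there are sets $\cM_S$ and a list size $L$, all independent of $n$, such that Algorithm~\ref{alg:dyn} has cost $O(n)$ and, for large $n$,
\[
P_e\le\PML+2^{-nE}.
\]
\item Every separate receiver has
\[
P_e\ge\max\big\{\PML,\ 2^{-n(F+o(1))}\big\}.
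\]
\end{enumerate}
In particular, if $\PML$ has error exponent $E_{\mathrm{ML}}$, the supremum of the error exponents of separate receivers is $\min\{E_{\mathrm{ML}},F\}$.
\end{theorem}
\begin{proof}
The first part is proved in Appendix~\ref{app:ach} and the second in Appendix~\ref{app:conv}.
\end{proof}

Thus re-recycling, or any other iteration within the cost of a separate receiver, cannot improve the exponent that Algorithm~\ref{alg:dyn} approaches.

\subsection{Static Noise Recycling}
The simulations in \cite{cohen} show gains from a dynamic choice of lead channel. We prove that such a gain can persist in the exponent. Call a receiver \emph{static} if a decoder fixed in advance, before hearing from any other, forms a list of $2^{o(n)}$ words from which its final decision must be taken.

\begin{proposition}\label{prop:static}
In either setting, consider two channels with equal powers, equal noise variances, nonzero correlation and a common rate $0<R<I(X_1;Y)$. Let
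\[
\Fst=\min\{D(\sQ\|\sP):\ H_\sQ(X_1\mid Y)\ge1-R\}.
\]
Every static receiver has $P_e\ge2^{-n(\Fst+o(1))}$, and $\Fst<F$. In Setting L, for $R$ close enough to $I(X_1;Y)$, Algorithm~\ref{alg:dyn} attains a strictly larger error exponent than every static receiver.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\section{Conclusion and Discussion}
For private random linear codes, and for privately interleaved codes that achieve soft list-decoding capacity, a constant number of noise estimates captures all the gain in rate and error exponent that is open to separate decoders. Doing better takes an exchange whose length is a constant fraction of the length of the keys. The proof of Theorem~\ref{thm:conv} does not use Gaussian or additive noise, so that theorem holds for every memoryless multiple access channel with binary inputs.

Some assumption on the codes is necessary. Rate splitting \cite{rimoldi}, staggered transmission \cite{wang} and codes matched to an iterative detector \cite{ldpcmimo} go beyond the successive decoding boxes by changing what the transmitters do. Our results show that, for the codes considered here, a separate receiver cannot obtain that gain by itself. They do not cover the CA-Polar and 5G LDPC codes simulated in \cite{cohen}. It remains open whether the conclusion for Setting I holds for every code that achieves capacity on all binary-input symmetric channels, without the worst-case condition \eqref{eq:list}.

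\appendices
\section{Achievability Proofs}\label{app:ach}
\subsection{Proof of Lemma~\ref{lem:codes}}
Choose an integer $G$ with $G/(G+2)\ge2^{-\epsilon/2}$. Given $q$, let $q'$ be the product distribution whose $i$-th factor is proportional to $\lceil Gq_i(\cdot)\rceil$. Then $q'\ge2^{-\epsilon n/2}q$, and there are at most $(G+1)^{2n}$ possible $q'$. The words counted in \eqref{eq:list} lie in
\[
\cD=\{\vx:\ q'(\vx)\ge2^{-(r-\epsilon n/2)}\},\qquad|\cD|\le2^{r-\epsilon n/2}.
\]
If $\cD$ contains more than $2^t$ codewords, it contains $t+1$ affinely independent ones. Their differences span a $t$-dimensional subspace $V$ of the code. A fixed $V$ lies in a uniformly random linear code with probability at most $2^{-rt}$, and we use only the weaker bound $2^{n-rt}$. Hence \eqref{eq:list} fails for $L_\epsilon=2^t$ with probability at most
\begin{equation}\label{eq:zp}
(G+1)^{2n}\,2^{(t+1)(r-\epsilon n/2)}\,2^{n-rt}\le(G+1)^{2n}\,2^{2n-t\epsilon n/2}.
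\end{equation}
This is at most $2^{-nE}$ for a large constant $t$.

For the Bernoulli matrix, expanding each parity constraint in characters shows that $V$ lies in the null space with probability
\[
\Big(2^{-t}\sum_{\vec v\in V}(1-2p)^{|\vec v|}\Big)^r,
\]
where $|\vec v|$ is Hamming weight. We have $(1+e^{-u})/2\le e^{-u/4}$ for $0\le u\le1$. Taking $t=1$, a nonzero word of weight $i$ is therefore a codeword with probability at most $e^{-pri/2}+e^{-r/4}$. The expected number of nonzero codewords of weight at most $\gamma n$ is at most
\[
\sum_{i\ge1}\big(ne^{-pr/2}\big)^i+2^{nh(\gamma)}e^{-r/4},
\]
which tends to zero for a small constant $\gamma>0$. We may thus restrict attention to subspaces whose nonzero words have weight above $\gamma n$. Each lies in the code with probability at most $2^{-rt}(1+2^te^{-2\gamma pn})^r\le2^{n-rt}$, for fixed $t$ and large $n$. So \eqref{eq:zp} applies again.\qed

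\subsection{Properties of $F$}
Give the laws of $(X,Y)$ the weakest topology in which expectations of bounded measurable functions are continuous. In this topology the sets $\{\sQ:D(\sQ\|\sP)\le E\}$ are compact \cite[Section 6.2]{dembo}. Moreover,
\begin{equation}\label{eq:var}
H_\sQ(X_j\mid X_S,Y)=\inf_q\ \ex_\sQ\big[-\log q(X_j\mid X_S,Y)\big],
\end{equation}
where $q$ ranges over demappers. The infimum is approached by mixing the conditional law under $\sQ$ with a little of the uniform law. By \eqref{eq:var} the conditional entropy is concave and upper semicontinuous, so the feasible set in \eqref{eq:F} is convex and closed.

The law $\sQ^\circ=\sP_X\times\sP_Y$ makes all these entropies equal to one, so it is feasible. Its divergence from $\sP$ is finite, because the density of $Y$ is bounded and the logarithm of the noise density is quadratic. The minima defining $F_S$ and $\Fst$ are therefore finite and attained.

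\subsection{Proof of Theorem~\ref{thm:exp}, Part 1}
Fix $E'\in(E,F)$ and $S\subsetneq[m]$. No law with $D(\sQ\|\sP)\le E'$ is feasible in \eqref{eq:F}. By \eqref{eq:var}, each such law satisfies
\begin{equation}\label{eq:open}
\ex_\sQ\big[-\log q(X_j\mid X_S,Y)\big]<1-R_j-2\epsilon
\end{equation}
for some $j\notin S$, demapper $q$ and $\epsilon>0$. Condition \eqref{eq:open} is open. By compactness there is a finite set $\cM_S$ of pairs, and one $\epsilon>0$, such that each of these laws satisfies \eqref{eq:open} for a pair in $\cM_S$. We take the same $\epsilon$ for all $S$.

Let $\cA_S$ be the event that the transmitted words and the outputs satisfy
\[
-\frac1n\log q(\vx_j\mid\vx_S,\vy)\ge1-R_j-2\epsilon\quad\text{for all }(j,q)\in\cM_S .
\]
We bound its probability as in \cite{csiszar}. If $\Pr(\cA_S)>0$, let $\sQ$ be the law of $(X,Y)$ at one time given $\cA_S$, which by symmetry is the same at all times. It violates \eqref{eq:open} for every pair in $\cM_S$, so $D(\sQ\|\sP)>E'$. Since $\sP^n$ is a product,
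\[
-\log\Pr(\cA_S)=D\big(\sP^n(\cdot\mid\cA_S)\,\big\|\,\sP^n\big)\ge nD(\sQ\|\sP)>nE'.
\]

Take $L=L_\epsilon$, large enough for all $m$ codes. Interleaving and scrambling preserve \eqref{eq:list}. So it holds for all the codes in Setting I, and, by Lemma~\ref{lem:codes}, except with probability $m2^{-nE'}$ in Setting L.

Suppose that \eqref{eq:list} holds and that no $\cA_S$ occurs. Whenever \textsc{Extend} is called with the correct words on $S\ne[m]$, some pair in $\cM_S$ gives $\vx_j$ probability at least $2^{-(r_j-\epsilon n)}$, for large $n$. By \eqref{eq:list}, $\vx_j$ is then posted. By induction the transmitted tuple is stored, and it is returned whenever joint ML decoding is correct, since ties in the Gaussian likelihood have probability zero. Thus
\[
P_e\le\PML+(2^m+m)2^{-nE'}\le\PML+2^{-nE}
\]
for large $n$. The recursion has depth $m$ and bounded branching, so the cost is $O(n)$.\qed

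\subsection{Proof of Theorem~\ref{thm:ach}}
For each initial segment $S$ of the order, with next channel $j$, use \eqref{eq:var} to choose $q$ and $\epsilon$ so that \eqref{eq:open} holds for $\sQ=\sP$. Run Algorithm~\ref{alg:dyn} with $\cM_S=\{(j,q)\}$, so that only initial segments are visited. Hoeffding's inequality makes each $\Pr(\cA_S)$ exponentially small. The last two paragraphs of the preceding proof complete the argument.\qed

\section{Upper Bound Proofs}\label{app:conv}
The first two lemmas concern a single code, so we drop the index $j$. Fix $\delta>0$ and put
\[
\Gamma=2^{\delta n},\qquad\Lambda=2\Gamma^2,\qquad
\ell=\begin{cases}\lfloor\delta n\rfloor&\text{in Setting L},\\ \lfloor\frac12\log n\rfloor&\text{in Setting I}.\end{cases}
\]

\subsection{Codewords in a Fixed Set}
\begin{lemma}\label{lem:moment}
For large $n$ and every $\cD\subseteq\gftwo^n$, the number $N$ of codewords in $\cD$ satisfies
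\[
\ex\big[(N-\Gamma)_+^\ell\big]\le\big(\Gamma\,|\cD|\,2^{-r}\big)^\ell,
\]
where the expectation is over the key.
\end{lemma}
\begin{proof}
\emph{Setting L.} The affine span of fewer than $\ell$ words has at most $2^\ell\le\Gamma$ points. Choosing words one at a time, we find at least $(N-\Gamma)_+^\ell$ ordered, affinely independent $\ell$-tuples of codewords in $\cD$. A fixed affinely independent tuple lies in the scrambled code with probability at most $2^{-r\ell}$. Summing over at most $|\cD|^\ell$ tuples proves the claim.

\emph{Setting I.} Put $\epsilon=\delta/2$. We first extend \eqref{eq:list} to all thresholds: for every product distribution $q$ and every $s$,
\begin{equation}\label{eq:all}
\#\{\text{codewords }\vx:\ q(\vx)\ge2^{-s}\}\le(2n+1)L_\epsilon\max\{1,2^{s-r+\epsilon n}\}.
\end{equation}
Only $u=s-r+\epsilon n>0$ needs an argument. Group these codewords by their shortest prefix of probability at most $2^{-u}$. At most $2^u$ words have no such prefix. There are at most $2n2^u$ groups, because each prefix extends by one bit a prefix of probability above $2^{-u}$. Conditioning $q$ on the prefix gives a product distribution under which every word of the group has probability at least $2^{u-s}=2^{-(r-\epsilon n)}$. So each group has at most $L_\epsilon$ members, and \eqref{eq:all} follows.

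Condition on the scrambling word and absorb it into $\cD$. Given words $\vx^{(1)},\ldots,\vx^{(i-1)}$ with $i\le\ell$, partition the positions into at most $\sqrt n$ cells according to the bits that these words have there. A \emph{class} is the set of words with a prescribed weight in each cell. There are at most $\tau=(n+1)^{\sqrt n}$ classes.

For a class $T$, take the product distribution whose bias in each cell is the prescribed fraction of ones. It is constant on $T$. It gives $T$ probability at least $1/\tau$, since the prescribed weight is a mode of the binomial law in each cell. By \eqref{eq:all}, the number of codewords in $T$ is at most
\begin{equation}\label{eq:class}
\Gamma_0\max\{1,|T|2^{-r}\},\qquad\Gamma_0=(2n+1)L_\epsilon\,\tau\,2^{\epsilon n}.
\end{equation}
This holds for the public code and for all its permutations. For large $n$ we have $\tau\Gamma_0\le\Gamma$.

Call an $\ell$-tuple \emph{spread} if, for each $i$, the class $T_i$ of its $i$-th word relative to the earlier words has at least $2^r$ elements. At each step the smaller classes contain at most $\tau\Gamma_0\le\Gamma$ codewords in total. So $\cD$ contains at least $(N-\Gamma)_+^\ell$ spread tuples of codewords.

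The orbit of a spread tuple under coordinate permutations has $\prod_i|T_i|$ elements. They are obtained by choosing each word in turn from a class of size $|T_i|$. By \eqref{eq:class}, at most $\prod_i\Gamma_0|T_i|2^{-r}$ of them consist of words of the public code. The tuple therefore lies in the randomly permuted code with probability at most $(\Gamma_02^{-r})^\ell$. Summing over the spread tuples in $\cD^\ell$ proves the claim.
\end{proof}

\subsection{What a Short Message Reveals}
Let $K$ be a random key and $\vec X$ a uniformly random word of its code. For a set $\Omega$ of keys of positive probability, define
\[
\varphi_\Omega(\vx)=\frac{\Pr(K\in\Omega\mid\vec X=\vx)}{\Pr(K\in\Omega)}=2^n\Pr(\vec X=\vx\mid K\in\Omega).
\]
This is the factor by which the message ``my key is in $\Omega$'' raises the probability of $\vx$.

\begin{lemma}\label{lem:heavy}
For large $n$, if $\Pr(K\in\Omega)\ge\Gamma^{-\ell}$, then
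\[
\Pr\big(\varphi_\Omega(\vec X)>\Lambda\ \big|\ K\in\Omega\big)\le2\Gamma/M .
\]
\end{lemma}
\begin{proof}
Let $\alpha$ be this probability and let $\cD=\{\vx:\varphi_\Omega(\vx)>\Lambda\}$. Then $\alpha\ge\Lambda|\cD|2^{-n}$, so $|\cD|2^{-r}\le M\alpha/\Lambda$. The number $N$ of codewords in $\cD$ has conditional mean $M\alpha$ given $K\in\Omega$. By Jensen's inequality and Lemma~\ref{lem:moment},
\[
(M\alpha-\Gamma)_+^\ell\le\ex\big[(N-\Gamma)_+^\ell\mid K\in\Omega\big]
\le\Gamma^\ell\Big(\frac{\Gamma M\alpha}{\Lambda}\Big)^\ell=\Big(\frac{M\alpha}{2}\Big)^\ell .
\]
Hence $M\alpha\le2\Gamma$.
\end{proof}

\subsection{Interaction and the Proof of Theorem~\ref{thm:conv}}
Let $m\ge1$, and let $\sQ$ be any law of $m$ binary inputs and an output $Y$. In the \emph{$\sQ$-experiment}, the words and outputs are drawn from $\sQ^n$. Each key $K_j$ is then drawn independently from its conditional law given the transmitted word $\vx_j$. For $\sQ=\sP$ this is the system of Section~\ref{sec:model}, so Theorem~\ref{thm:conv} is a case of the following lemma.

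\begin{lemma}\label{lem:main}
Let $S\subsetneq[m]$ and suppose that
\[
\Delta=\min_{j\notin S}\big[H_\sQ(X_j\mid X_S,Y)-(1-R_j)\big]>0.
\]
Then the conclusion of Theorem~\ref{thm:conv} holds in the $\sQ$-experiment for every receiver that satisfies \eqref{eq:budget}.
\end{lemma}
\begin{proof}
Take $\delta=\Delta/(8m)$. Choose $\gamma\in(0,1/2)$ with $h(\gamma)\le\delta$, so that a Hamming ball of radius $\gamma n$ has at most $\Gamma$ words. For large $n$, \eqref{eq:budget} gives
\begin{equation}\label{eq:depth}
B+(m+1)n\le\delta n\ell .
\end{equation}
Call a run \emph{successful} if some decoder outside $S$ ends within distance $\gamma n$ of its transmitted word.

\emph{Step 1: conditioning.} Let $\omega$ consist of the outputs, the shared randomness, and the words and keys of the channels in $S$. Given $\omega$, the word $\vx_j$ has the product law $\sQ(\cdot\mid\vx_S,\vy)$. Let $\cG$ be the event that
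\[
\sQ(\vx_j\mid\vx_S,\vy)\le2^{-r_j-\Delta n/2}\quad\text{for all }j\notin S.
\]
The negative logarithm of the left side is a sum of $n$ i.i.d.\ nonnegative terms of mean at least $1-R_j+\Delta$. By the Chernoff bound, $\cG$ fails with exponentially small probability. For every word $\vx$ and $j\notin S$,
\begin{equation}\label{eq:flat}
\Pr(\cG,\ \vx_j=\vx\mid\omega)\le2^{-n}M_j2^{-\Delta n/2}.
\end{equation}

Fix $\omega$. The bits of the decoders in $S$ are now known functions of the board. Let the other decoders post their decisions at the end. The receiver becomes a binary tree with at most $2^{B+mn}$ leaves. As usual in communication complexity \cite{kushilevitz}, a node $v$ is reached exactly when $K_j\in\Omega_j^v$ for all $j\notin S$. Here $\Omega_j^v$ is the set of keys consistent with the bits that decoder $j$ posts on the way to $v$.

Using the prior laws of the keys, put $w_v=\prod_{j\notin S}\Pr(K_j\in\Omega_j^v)$ and $\varphi_j^v=\varphi_{\Omega_j^v}$. Nodes with $w_v=0$ are never reached, and we discard them. The keys are independent given the words, so
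\begin{equation}\label{eq:reach}
\Pr\big(v\text{ is reached}\mid\omega,(\vx_j)_{j\notin S}\big)=w_v\prod_{j\notin S}\varphi_j^v(\vx_j).
\end{equation}

\emph{Step 2: stopping.} Call $v$ a \emph{crossing} for $(j,\vx)$ if it is the first node on its path with $\varphi_j^v(\vx)>2\Lambda$. Call it a \emph{hit} for $(j,\vx)$ if it is a leaf at which the decision of decoder $j$ is within distance $\gamma n$ of $\vx$.

Stop a successful run at its first crossing for any $(j,\vx_j)$, or at its leaf if there is none. All the factors equal one at the root, and a posted bit changes only the factor of its speaker. So the stopping node $v$ is a crossing or a hit for some $(j,\vx_j)$, and $\varphi_i^v(\vx_i)\le2\Lambda$ for every other $i\notin S$.

Use this bound on the other factors in \eqref{eq:reach}, sum out the other words, and apply \eqref{eq:flat}. This gives
\begin{equation}\label{eq:stop}
\Pr(\cG,\text{ success}\mid\omega)\le(2\Lambda)^{m-1}2^{-\Delta n/2}\sum_{j\notin S}M_j(U_j+V_j),
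\end{equation}
where
\[
U_j=\sum_{\vx}\ \sum_{v\text{ hit for }(j,\vx)}2^{-n}w_v\varphi_j^v(\vx),\qquad
V_j=\sum_{\vx}\ \sum_{v\text{ crossing for }(j,\vx)}2^{-n}w_v\varphi_j^v(\vx).
\]

\emph{Step 3: independent keys.} These sums no longer involve the dependence between channels. Run the same tree on independent keys drawn from their prior laws, and choose a word uniformly from the code of $K_j$. Then $2^{-n}w_v\varphi_j^v(\vx)$ is the probability that this word is $\vx$ and that $v$ is reached. The keys determine the decision, and at most $\Gamma$ of the $M_j$ codewords are close to it. Hence $U_j\le\Gamma/M_j$.

Let $v$ be a crossing for $(j,\vx)$. The leaves $u$ that descend from $v$, counting $v$ itself if it is a leaf, satisfy
\[
\sum_uw_u=w_v,\qquad\sum_uw_u\varphi_j^u(\vx)=w_v\varphi_j^v(\vx)>2\Lambda w_v .
\]
Those with $\varphi_j^u(\vx)\le\Lambda$ contribute at most $\Lambda w_v$ to the second sum, which is less than half of it. Distinct crossings for $(j,\vx)$ have disjoint sets of leaves. Therefore
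\[
V_j\le2\sum_{\text{leaves }u}w_u\sum_{\vx:\ \varphi_j^u(\vx)>\Lambda}2^{-n}\varphi_j^u(\vx).
\]
If $\Pr(K_j\in\Omega_j^u)\ge\Gamma^{-\ell}$, the inner sum is at most $2\Gamma/M_j$ by Lemma~\ref{lem:heavy}. Every other leaf has $w_u<\Gamma^{-\ell}$ and inner sum at most one. By \eqref{eq:depth}, those leaves have total weight at most $2^{B+mn-\delta n\ell}\le2^{-n}\le1/M_j$. Thus $V_j\le(4\Gamma+2)/M_j$.

It follows that $M_j(U_j+V_j)\le7\Gamma$. Since $\Gamma^{2m}=2^{\Delta n/4}$, the right side of \eqref{eq:stop} is at most
\[
7m\,4^{m-1}\,\Gamma^{2m-1}\,2^{-\Delta n/2}\le7m\,4^m\,2^{-\Delta n/4}.
\]
Averaging over $\omega$ and adding the probability that $\cG$ fails completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}, Part 2}
We combine Lemma~\ref{lem:main} with the change of measure used for sphere-packing bounds \cite{ck}. Let $S$ and $\sQ$ attain $F$. For $0<\eta<1$ put $\sQ_\eta=(1-\eta)\sQ+\eta\sQ^\circ$. By concavity of conditional entropy and convexity of divergence,
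\begin{align*}
H_{\sQ_\eta}(X_j\mid X_S,Y)&\ge1-R_j+\eta R_j\quad\text{for }j\notin S,\\
D(\sQ_\eta\|\sP)&\le F+\eta D(\sQ^\circ\|\sP).
\end{align*}
A separate receiver satisfies \eqref{eq:budget} for any fixed $\Delta>0$ once $n$ is large. By Lemma~\ref{lem:main}, its error probability $\alpha_n$ in the $\sQ_\eta$-experiment tends to one.

That experiment differs from the true system only in the law of the words and outputs, so the divergence between the two is $nD(\sQ_\eta\|\sP)$. Data processing, applied to the error indicator, gives
\[
nD(\sQ_\eta\|\sP)\ge\alpha_n\log(1/P_e)-1 .
\]
Letting $n\to\infty$ and then $\eta\to0$ yields $P_e\ge2^{-n(F+o(1))}$. The bound $P_e\ge\PML$ holds for every receiver.\qed

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}
By symmetry, let channel 1 lead. Take any $\sQ$ with $H_\sQ(X_1\mid Y)>1-R$. Apply Lemma~\ref{lem:main} with $m=1$ to a decoder that outputs a random entry of the lead's list. As the list has $2^{o(n)}$ entries, it contains the transmitted word with vanishing probability in the $\sQ$-experiment. The change of measure above then gives $P_e\ge2^{-n(\Fst+o(1))}$.

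To compare the exponents, define
\[
\Phi(s)=\min\{D(\sQ\|\sP):\ H_\sQ(X_1\mid Y)\ge s\},\qquad s\le1.
\]
This function is finite and convex. It is zero up to $H(X_1\mid Y)$ and positive beyond that point. So at $s=1-R$ it has a subgradient $\lambda>0$, and every $\sQ$ satisfies
\[
D(\sQ\|\sP)\ge\Fst+\lambda\big(H_\sQ(X_1\mid Y)-s\big).
\]
The minimizer $\sQ^*$ for $\Fst$ is unique by strict convexity of divergence. The last inequality shows that $H_{\sQ^*}(X_1\mid Y)=s$ and that $\sQ^*$ minimizes $D(\sQ\|\sP)-\lambda H_\sQ(X_1\mid Y)$. Minimizing for each $y$, with the law of $Y$ fixed, gives
\begin{equation}\label{eq:tilt}
\sQ^*(x_1,x_2\mid y)\ \propto\ \sP(x_1,x_2\mid y)\,\sP(x_1\mid y)^{-\lambda/(1+\lambda)}
\end{equation}
for $\sQ^*$-almost every $y$.

The feasible sets for $F_\emptyset$ and $F_{\{2\}}$ lie inside that for $\Fst$, and $F_{\{1\}}=F_{\{2\}}$ by symmetry. Since all minima are attained, it suffices to show that $\sQ^*$ lies in neither set.

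Under $\sP$, the odds ratio of $(X_1,X_2)$ given $Y=y$ differs from one, because the inverse noise covariance has a nonzero off-diagonal entry. The tilt \eqref{eq:tilt} preserves this ratio. So $X_1$ and $X_2$ are dependent given $Y$ under $\sQ^*$, and $H_{\sQ^*}(X_1\mid X_2,Y)<s$. This excludes $S=\{2\}$.

Suppose $\sQ^*$ were feasible for $S=\emptyset$. Exchanging the two channels would then give another minimizer for $\Fst$, so $\sQ^*$ would be symmetric. By \eqref{eq:tilt} and its mirror image, the ratio $\sQ^*(x_1,x_2\mid y)/\sP(x_1,x_2\mid y)$ would depend on neither input. This forces $\sP(x_1\mid y)=1/2$ almost surely under $\sQ^*$. Then $H_{\sQ^*}(X_1\mid Y)=1>s$, a contradiction. Hence $\Fst<F$.

Finally, $\Fst\to0$ as $R$ increases to $I(X_1;Y)$, by continuity of $\Phi$. The conditional dependence of the inputs under $\sP$ gives $I(X_1;Y)<I(X_1;Y\mid X_2)$, so the limiting rate pair satisfies \eqref{eq:mac}. In Setting L the exponent of $\PML$ therefore stays bounded away from zero. For $R$ near $I(X_1;Y)$, both it and $F$ exceed $\Fst$, and Theorem~\ref{thm:exp} gives the last claim.\qed

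\begin{thebibliography}{99}
\bibitem{cohen} A.~Cohen, A.~Solomon, K.~R. Duffy, and M.~M\'edard, ``Noise recycling,'' arXiv:2006.04897, 2020.
\bibitem{peleg} M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good codes operating over discrete memoryless channels,'' arXiv:cs/0504028, 2005.
\bibitem{baccelli} F.~Baccelli, A.~El~Gamal, and D.~Tse, ``Interference networks with point-to-point codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.
\bibitem{bandemer} B.~Bandemer, A.~El~Gamal, and Y.-H. Kim, ``Optimal achievable rates for interference networks with random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.
\bibitem{sanderovich} A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{sun} X.~Sun and C.~Wang, ``Randomized communication complexity for linear algebra problems over finite fields,'' in \emph{Proc. STACS}, 2012.
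\bibitem{sherstov} A.~A. Sherstov and A.~A. Storozhenko, ``The communication complexity of approximating matrix rank,'' arXiv:2410.20094, 2024.
\bibitem{raz} R.~Raz, ``A time-space lower bound for a large class of learning problems,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{zyablov} V.~V. Zyablov and M.~S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol.~17, no.~4, 1981.
\bibitem{shulman} N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.
\bibitem{mosheiff} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas, and M.~Wootters, ``LDPC codes achieve list decoding capacity,'' in \emph{Proc. IEEE FOCS}, 2020.
\bibitem{gallager} R.~G. Gallager, ``A perspective on multiaccess channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, 1985.
\bibitem{solomon} A.~Solomon, K.~R. Duffy, and M.~M\'edard, ``Soft maximum likelihood decoding using GRAND,'' in \emph{Proc. IEEE ICC}, 2020.
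\bibitem{rimoldi} B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~2, 1996.
\bibitem{wang} L.~Wang, Y.-H. Kim, C.-Y. Chen, H.~Park, and E.~\c{S}a\c{s}o\u{g}lu, ``Sliding-window superposition coding: Two-user interference channels,'' arXiv:1701.02345, 2017.
\bibitem{ldpcmimo} A.~Sanderovich, M.~Peleg, and S.~Shamai, ``LDPC coded MIMO multiple access with iterative joint decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{dembo} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\bibitem{csiszar} I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, no.~3, 1984.
\bibitem{kushilevitz} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.
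\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
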